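# Lanczos Variances and the Limits of Double Loop Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Double loop variational inference for sparse linear models remains convergent if Gaussian variances are approximated by PCA. For the K-step Lanczos approximation used in practice, the question was left open. We answer it negatively by worst-case constructions, for Laplace potentials and exact arithmetic. The Lanczos log determinant can fail to be concave, and the algorithm can fail to converge, whenever 2 ≤ K < n. For every K ≥ 44, there is a model with four potentials on which the algorithm, started from the MAP solution, stays an arbitrarily large factor away from self-consistency, however its parameter updates are damped. If K is part of the input, finding a point which is self-consistent within a factor n^c, for some c > 0, is PPAD-hard. On the same models, exact and PCA variances reach approximate self-consistency in polynomially many iterations. These results hold for every Lanczos start vector with entries ±1, and with high probability for a Gaussian one.

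## 1. Introduction

Variational inference for sparse linear models (SLMs) scales to images because it reduces to two numerical primitives: penalized least squares estimation and the computation of Gaussian variances. The double loop algorithm of Seeger et al. (2009) alternates between them. With Laplace potentials and exact variances, it solves a convex problem and converges globally (Nickisch & Seeger, 2009). At large scales, the variances come from a low-rank approximation, and one has to ask what is left of this guarantee.

Seeger (2010) proved that convergence survives if the approximation is PCA. He also found that the full representation after $K$ Lanczos steps works much better in practice. His proof does not cover this case, and he left open whether the concavity property on which it rests holds there. Later studies report that the algorithm tolerates Lanczos errors well (Seeger & Nickisch, 2011), in contrast to expectation propagation, and interpret it as solving a modified inference problem (Papandreou & Yuille, 2011). We know of no earlier convergence proof or counterexample.

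We show that the PCA theorem does not extend to Lanczos variances, and that the obstacle goes beyond the choice of step sizes. Eigenvalues compete for the dimensions of the Krylov space, and this competition can be used to compute: the outer loop can simulate circuits with feedback. An approximation introduced to make a convex problem cheaper thereby turns it into a PPAD-hard fixed point problem.

Section 2 describes the algorithm and isolates the property which makes PCA safe. Section 3 settles the concavity question by an elementary example. Our main results, on damping and on hardness, are derived in Section 4 from a simulation theorem, which is proved in Section 5.

## 2. Double Loop Inference with Low-Rank Variances

We set the noise variance to one. The SLM posterior over $u\in\mathbb R^n$ is
$$P(u|y)\propto N(y|Xu,I)\prod\nolimits_j e^{-\tau_j|s_j|},\qquad s_j=b_j^Tu,\quad s=Bu .$$
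It is approximated by a Gaussian with mean $u_*$ and precision matrix
$$A(\gamma)=D+\sum\nolimits_j\gamma_j^{-1}b_jb_j^T,\qquad D=X^TX,\quad \gamma\succ0 .$$
In all our models, $D$ is diagonal and positive definite, so the posterior is proper even if there are few potentials. The algorithm depends on $(X,y)$ only through $D$ and $\hat u=D^{-1}X^Ty$. We write $\delta_i$ for coordinate vectors and $\|w\|_A^2=w^TAw$.

### 2.1. The Algorithm

An *outer loop update* selects a matrix $Q$ with orthonormal columns and estimates the variances by
$$z_j=b_j^TQ(Q^TAQ)^{-1}Q^Tb_j=\max_{0\ne w\in\operatorname{span}Q}\frac{(b_j^Tw)^2}{\|w\|_A^2}.\tag{1}$$
Note that $0\le z_j\le b_j^TD^{-1}b_j$. The *inner loop* then computes
$$u_*=\operatorname*{argmin}_u\phi_z(u),\qquad \phi_z(u)=\|y-Xu\|^2+2\sum\nolimits_j\tau_j\sqrt{z_j+s_j^2},\tag{2}$$
and sets $\gamma_j^+=\tau_j^{-1}\sqrt{z_j+(b_j^Tu_*)^2}$. Running the inner loop with $z=0$ gives the *MAP initialization*.

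Exact variances correspond to $Q=I$. For *$L$-PCA*, $Q$ holds eigenvectors for the $L$ smallest eigenvalues of $A$. For *$K$-Lanczos* with start vector $v$, it spans the Krylov space $\{p(A)v:\deg p<K\}$. In this last case, we write $T_K=Q^TAQ$, $\rho_K=z$ and $F(\gamma)=\gamma^+$. Arithmetic is exact throughout, and $v$ is held fixed during a run.

The Lanczos variant looks for a fixed point of $F$. For $R\ge1$, call $\gamma$ *$R$-consistent* if
$$R^{-1}\le F_j(\gamma)/\gamma_j\le R\quad\text{for all }j .$$

### 2.2. Approximations Which Descend

The following is a quantitative form of the bound minimization argument behind Theorem 1 of Seeger (2010). It serves as a baseline for our lower bounds.

**Proposition 1** *Let $\gamma^+\succ0$ be computed from $(\gamma,Q)$ by (1) and (2). Suppose that the next basis $Q_+$ satisfies*
$$|Q_+^TA(\gamma^+)Q_+|\le|Q^TA(\gamma^+)Q|.\tag{3}$$
*Define $\phi(\gamma,Q)=\log|Q^TAQ|+\sum_j\tau_j^2\gamma_j+\min_u\{\|y-Xu\|^2+\sum_js_j^2/\gamma_j\}$. Then*
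$$\phi(\gamma,Q)-\phi(\gamma^+,Q_+)\ge\max_j\frac{\tau_j^2(\gamma_j^+-\gamma_j)^2}{\gamma_j+b_j^TD^{-1}b_j}.$$

*Proof.* Let $\Psi(u,\gamma)=\|y-Xu\|^2+\sum_j[(z_j+s_j^2)/\gamma_j+\tau_j^2\gamma_j]$. Its joint minimum is $\Psi(u_*,\gamma^+)=\phi_z(u_*)$. Let $u$ minimize $\Psi(\cdot,\gamma)$, and put $a_j=\sqrt{z_j+(b_j^Tu)^2}$.

For fixed $Q$, $\log|Q^TAQ|$ is concave in $\gamma^{-1}$ with gradient $z$. Together with (3), this shows that the decrease of $\phi$ is at least
$$\Psi(u,\gamma)-\phi_z(u_*)=\phi_z(u)-\phi_z(u_*)+\sum\nolimits_j(a_j-\tau_j\gamma_j)^2/\gamma_j .$$
By strong convexity, for each $j$,
$$\phi_z(u)-\phi_z(u_*)\ge\|u-u_*\|_D^2\ge\frac{(a_j-\tau_j\gamma_j^+)^2}{b_j^TD^{-1}b_j}.$$
The Cauchy-Schwarz inequality combines the two terms for $j$ into the claimed bound. ∎

Condition (3) is trivial for exact variances. It holds for PCA, whose basis minimizes $|Q^TAQ|$ by eigenvalue interlacing. Nothing enforces it for a freshly computed Lanczos basis.

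## 3. The Lanczos Log Determinant

Seeger (2010, Sect. 4.2) asks whether $\gamma^{-1}\mapsto\log|T_K|$ is concave. This is true for $K=1$, where the basis is constant, and for $K=n$ without breakdown, where the variances are exact. It fails everywhere in between.

**Theorem 1** *Let $2\le K<n$ and $\delta>0$. There is an SLM with $n$ variables and one Laplace potential which has the following properties.*

*(a) For every $v$ without zero entries, $\log|T_K|$ is not concave in $\gamma^{-1}$, and its derivative is not identically equal to $\rho_K$.*

*(b) For every $v\in\{\pm1\}^n$, and with probability at least $1-\delta$ for $v\sim N(0,I)$, the iteration $\gamma\leftarrow F(\gamma)$ converges from at most countably many initial points.*

*Proof.* Let $0<\theta<1/(4K)$ and $\alpha_h=4-h\theta$ for $h=1,\dots,K$. Put $D_{11}=2$, and fill the rest of the diagonal with the $\alpha_h$, using each at least once. Let $b=\delta_1$, $\tau=1$, $y=0$. We parameterize by $\lambda=A_{11}=2+\gamma^{-1}$.

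(a) The Krylov space always has dimension $K$, so $\log|T_K|$ is smooth in $\lambda$. If $\lambda$ equals one of the $\alpha_h$, this space is invariant and $|T_K|=\prod_h\alpha_h$. Hence $\log|T_K|$ has the same value at $\alpha_1$ and $\alpha_2$. On the other hand,
$$|T_K|\ge2^{K-1}v^TAv/v^Tv\to\infty\quad(\lambda\to\infty).$$
No concave function has both properties. By Rolle's theorem, the derivative vanishes somewhere, whereas $\rho_K\ge v_1^2/v^TAv>0$.

(b) Let $\ell_h$ be the Lagrange polynomials for the nodes $\alpha_h$. Let $\beta_h$ be the sum of $v_i^2$ over the $i$ with $D_{ii}=\alpha_h$. For $w=p(A)v$,
$$b^Tw=v_1\sum\nolimits_h\ell_h(\lambda)p(\alpha_h),\qquad \|w\|_A^2=\lambda(b^Tw)^2+\sum\nolimits_h\alpha_h\beta_hp(\alpha_h)^2 .$$
By (1) and Cauchy-Schwarz,
$$\frac1{\rho_K}=\lambda+\chi(\lambda),\qquad \frac1{\chi(\lambda)}=v_1^2\sum_h\frac{\ell_h(\lambda)^2}{\alpha_h\beta_h}.$$
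Since $u_*=0$, the iteration reads $\lambda\leftarrow H(\lambda)=2+\sqrt{\lambda+\chi(\lambda)}$. The function $\chi$ is rational, positive and bounded, because $\sum_h\ell_h=1$. Therefore $H$ is finite-to-one, and each orbit stays in a compact subset of $(2,\infty)$.

Fixed points satisfy $(\lambda-1)(\lambda-4)=\chi(\lambda)$. They have the form $\lambda=4+d$, with $d>0$ and $d(3+d)=\chi(4+d)$. For $d>0$, each $\ell_h'/\ell_h$ is at least $1/(d+K\theta)$, so that
$$-\chi'/\chi\ge2/(d+K\theta).$$
In particular, $\chi$ decreases there, and the fixed point is unique.

The numbers $\ell_h(4+12K\theta)$ do not depend on $\theta$. Thus $\chi(4+12K\theta)$ is bounded away from zero as $\theta\to0$, and the fixed point has $d>12K\theta$ for all $\theta$ below some $\theta_0(v)>0$. At this point,
$$-\chi'\ge2(3+d)(1-K\theta/d)>5+2d,\qquad H'=\frac{1+\chi'}{2(2+d)}<-1 .$$
An orbit can converge to this repelling point only by hitting it exactly, which happens for countably many initial points. It remains to choose $\theta$ below $\theta_0(v)$ for all sign vectors and for a set of Gaussian measure at least $1-\delta$. ∎

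By (a), the identity $\nabla_{\gamma^{-1}}\log|T_K|=\rho_K$ stated by Seeger (2010) has to be read with the basis held fixed. Derivatives which account for the motion of the basis are given by Krämer et al. (2024).

The instability in Theorem 1 is mild. Since the slope is negative, damping stabilizes the fixed point. One might therefore hope that some more careful algorithm always finds a self-consistent point efficiently.

## 4. Consequences of Recomputing the Lanczos Basis

In this section, we state that the outer loop can simulate a class of piecewise linear networks. We then apply this to an oscillator and to general circuits.

### 4.1. Simulating Networks

Let $V$ be a finite set of variables, and let $x_0=0$ denote an additional constant. A *clause* is a function
$$C_g(x)=\max\{3x_{j(g,1)}+\kappa_{g,1},\ 3x_{j(g,2)}+\kappa_{g,2}\}-4x_{j(g,3)},$$
where $j(g,l)\in V\cup\{0\}$, and the $\kappa_{g,l}\in[-2,2]$ are multiples of $1/4$. Repetitions are allowed.

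In a *network*, each variable $j$ owns a set $\mathcal G_j$ of one or two clauses, and these sets are disjoint. The network computes
$$f_j(x)=\operatorname{clip}\Big(\min_{g\in\mathcal G_j}C_g(x)\Big),$$
where clip is the projection onto $[-1,1]$. A variable is *inverting* if it owns a clause with $j(g,3)\neq0$. We require that no inverting variable occurs as some $j(g,3)$. Call $x$ *balanced* if $\|x-f(x)\|_\infty\le1/20$.

**Theorem 2** *Let $R\ge2$ and $K$ be integers, and let $f$ be a network with at most $K/11-1$ clauses. In time polynomial in $K$ and $R$, one can construct a rational SLM with $2|V|$ Laplace potentials, a compact box $\mathcal B$ of parameters $\gamma$, and a state map $x(\gamma)\in\mathbb R^V$. Each $x_j$ is a decreasing affine function of $\log\gamma_j$, and it moves by at most $1/100$ if $\gamma_j$ changes by a factor $R$.*

*There is a set $\mathcal V\supset\{\pm1\}^n$ of standard Gaussian measure at least $1-1/R$ such that, for all start vectors $v\in\mathcal V$:*

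*(a) $\mathcal B$ contains the range of $F$ and all $R$-consistent points, and $F$ has a fixed point. The MAP initialization is interior to $\mathcal B$ and has all $x_j\ge0.99$.*

*(b) For all $\gamma\in\mathcal B$, $\ \|x(F(\gamma))-f(x(\gamma))\|_\infty\le1/100$. In particular, every $R$-consistent point has a balanced state.*

*(c) Let $\gamma\in\mathcal B$. Suppose the Gaussians for $F(\gamma)$ and $F(F(\gamma))$ agree within a factor $R$, either in all entries of $Bu_*$ or in all diagonal entries of $A$. Then $x(F(\gamma))$ is balanced.*

The proof is given in Section 5. Note that the model is fixed before the start vector is chosen.

### 4.2. Damping Does Not Restore Convergence

A *damped run* is any sequence $\gamma^{(k)}$ in which each $\gamma_j^{(k+1)}$ lies in the closed interval between $\gamma_j^{(k)}$ and $F_j(\gamma^{(k)})$. This covers averaging of $\gamma$, $\gamma^{-1}$ or $\log\gamma$, with step sizes in $[0,1]$ that may depend on the coordinate and on the whole history. It also covers sequential updating.

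**Theorem 3** *For all integers $K\ge44$ and $R\ge2$, there is an SLM with four Laplace potentials, of size polynomial in $K$ and $R$, such that the following holds for all $v\in\mathcal V$. No damped run started at or near the MAP initialization ever visits an $R$-consistent point. In the undamped run, every step after the first changes some entry of $Bu_*$, and some diagonal entry of $A$, by a factor greater than $R$.*

*Proof.* Apply Theorem 2 to the three-clause network
$$f_1=\operatorname{clip}(3x_1-4x_2),\qquad f_2=\operatorname{clip}\big(\min\{\max\{3x_1-2,\,3x_2\},\ 3x_1+2\}\big).$$
Only variable 1 is inverting. The second gate is a median with self-feedback, an idea borrowed from the C-element of asynchronous circuits (Muller & Bartky, 1959). We have $f(-x)=-f(x)$. Let
$$U_1=\{x_1\ge\tfrac12,\ x_2\le\tfrac18\},\qquad U_2=\{x_2\ge\tfrac18,\ x_1\ge-\tfrac12\}.$$
The union of $\pm U_1$ and $\pm U_2$ is $U=\{|x_1|\ge\frac12\text{ or }|x_2|\ge\frac18\}$.

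A damped run starts in $\mathcal B$ with state in $U$, and it stays in $\mathcal B$ because this is a box. On $U_1$, we have $f_1=1$, so by Theorem 2(b) a damped step preserves $x_1\ge\frac12$. On $U_2$, we have $f_2\ge\frac38$, so a damped step preserves $x_2\ge\frac18$. By symmetry, the state never leaves $U$.

It remains to show that $U$ contains no balanced point. If $x\in U_1$ is balanced, then $x_1\ge0.95$ and $f_2\ge0.85$, which is incompatible with $x_2\le\frac18$.

If $x\in U_2$ is balanced, then $f_1\ge x_1-0.05>-1$. Hence $3x_1-4x_2\ge x_1-0.05$, or $x_1\ge2x_2-0.025>0$. Since $x_1\le1.05$, we get $x_2<0.54$. But then $f_2\ge\min\{1,3x_2\}\ge x_2+\frac14$, a contradiction. Both claims now follow from Theorem 2(b) and (c). ∎

### 4.3. Self-Consistency Is PPAD-Hard

Theorem 3 leaves room for restarts, Newton steps, or entirely different solvers. We address all of them at once. PPAD (Papadimitriou, 1994) is the class of search problems for which computing Brouwer fixed points is complete. It has been used to delimit other re-estimation loops, such as retraining in performative prediction (Anagnostides et al., 2026). In our case the underlying problem is convex, and the hardness is created by the numerical approximation alone.

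We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a set of nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ such that all gates are satisfied:

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

**Theorem 4** *There is a constant $c>0$ for which the following problem is PPAD-hard: given $K$ and a rational SLM with Laplace potentials and diagonal $D\succ0$, find an $n^c$-consistent point for the start vector $(1,\dots,1)^T$. The hard instances have exact fixed points. The same reduction works for every other sign vector, and with probability at least $1-n^{-c}$ for a Gaussian start vector.*

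*Proof.* Introduce a variable for each node. For a PURIFY gate with input $a$, give its two outputs the functions $\operatorname{clip}(3x_a\pm\frac34)$. For a NOR gate with inputs $a,b$ and output $o$, add a variable $e$ and set
$$f_e=\operatorname{clip}(\max\{3x_a,3x_b\}),\qquad f_o=\operatorname{clip}(-4x_e).$$
Only the auxiliary variables are subtracted, and they are not inverting, so this is a network. Decode $x_j\ge\frac12$ as 1, $x_j\le-\frac12$ as 0, and anything else as $\bot$.

Let $x$ be balanced. If a NOR gate has an input 1, then $x_e\ge0.95$ and $x_o\le-0.95$. If both inputs are 0, these signs are reversed. For a PURIFY gate, $x_a\ge0$ makes the first output at least $0.7$, and $x_a\le0$ makes the second at most $-0.7$. If $|x_a|\ge\frac12$, both outputs have the sign of $x_a$ and magnitude at least $0.7$. Thus all gates are satisfied.

If the network has $N$ clauses, apply Theorem 2 with $R=K=11(N+1)$. Since $n$ is polynomial in $K$, we have $n^c\le R$ for an absolute constant $c>0$. Every $n^c$-consistent point therefore decodes to a solution. ∎

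The margins in this proof allow $\gamma$ to be rounded to powers of two before decoding, so numerical precision of the output is not the source of hardness.

In contrast, run any method satisfying (3) on the same models, from the MAP initialization. By Lemma 1 below, its iterates lie in $\mathcal B$. On this box, $|\phi|$, $\gamma_j^{\pm1}$, $\tau_j^{-1}$ and $b_j^TD^{-1}b_j$ are polynomially bounded. By Proposition 1, one of the first $\operatorname{poly}(n)/\delta^2$ steps changes no $\gamma_j$ by more than a relative amount $\delta$. This applies to exact variances and to PCA of any rank.

## 5. Constructing the Models

We now prove Theorem 2. A Krylov vector is a polynomial in $A$ applied to $v$, and eigenvalues compete for the $K$ coefficients of this polynomial. This view of Lanczos convergence is classical (Kuijlaars, 2000).

We give each clause a small cluster of the spectrum. Eigenvalues of high multiplicity, called anchors, use up all coefficients except one per cluster. Three simple eigenvalues compete for the remaining one, and their strength grows with their distance from nearby anchors. The variational parameters move these eigenvalues. The resulting variance of the third eigenvector is the output of the clause.

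Reading this output through a potential also moves the third eigenvalue. To make this disturbance harmless, we place four anchors next to it, but only three next to each of the others. It then competes from much further away.

### 5.1. The Model

Write $K=11(N+1)+K_0$ with $0\le K_0\le10$. Pad the network to exactly $N$ clauses, using constant clauses owned by no variable. Let $t$ be a sufficiently large fixed integer power of $(KR)^{24}$, and put
$$\varepsilon=t^{-100},\qquad\theta=\varepsilon^3,\qquad\eta=\varepsilon^4,\qquad M=\theta^{-42}.$$
The symbols $\lesssim$, $\asymp$ and $\tilde O$ hide factors $(KR)^{O(1)}$, whose exponents are absolute and do not depend on the choice of $t$. We take $t$ so large that $R$ and all these finitely many factors are below $t^{1/100}$.

**Cells.** The Chebyshev points $(1-\cos(g\pi/N))/2$, $g=0,\dots,N$, are at least $N^{-2}$ apart. Their barycentric weights have equal magnitude, except that the two end weights are halved (Berrut & Trefethen, 2004). Round these points to multiples of $1/(10N^3)$, obtaining $0=\mu_0<\dots<\mu_N=1$. The gaps are now at least $1/(2N^2)$, and for a common number $W$,
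$$\prod\nolimits_{h\ne g}|\mu_g-\mu_h|\asymp W\qquad(g=0,\dots,N).\tag{4}$$
*Cell $g$* is the interval $[\mu_g,\mu_g+4\varepsilon]$.

**Exponents.** Let $S_g=28$ if clause $g$ has an inverting owner, and $S_g=24$ otherwise. Let $P_j=88$ if $j$ is inverting, and $P_j=76$ otherwise. Then $P_j=3S_g+4$ for $g\in\mathcal G_j$.

**Coordinates.** There are three kinds.

1. *Active coordinates* $i=(g,l)$, for $1\le g\le N$ and $l=1,2,3$. We call $(g,3)$ the *probe* of clause $g$. Put $\sigma_i=\mu_g+l\varepsilon$ and
$$(r_i,E_i)=\begin{cases}\big(3,\ 4S_g-(\kappa_i+1)/3\big),&l=1,2,\\ (4,\ 3S_g),&l=3.\end{cases}$$
Set $D_{ii}=\sigma_i$ if $j(i)\ne0$, and $D_{ii}=\sigma_i+\varepsilon t^{-E_i}$ if $j(i)=0$.
2. *Display coordinates* $d_j$, for $j\in V$, with diagonal entry $\eta$. They serve only to prove part (c).
3. *Anchor blocks.* The *anchors* are the numbers $\sigma_i-h\theta$, for active $i$ and $1\le h\le r_i$, together with $h\theta$ for $1\le h\le11+K_0$. Each of these $K-N$ numbers is the diagonal entry of $D$ on a block of $M$ coordinates.

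Active and display coordinates are called *light*. Let $\hat u$ equal $t^{-2}$ on probes, $1$ on display coordinates, and $0$ elsewhere.

**Potentials.** Each $j\in V$ has a potential $j$ and a twin $j'$:
$$b_j=\sum_{g\in\mathcal G_j}\delta_{(g,3)}+\sum_{i:\,j(i)=j}t^{(P_j-E_i)/2}\delta_i,\qquad\tau_j=\varepsilon t^{-P_j-1},\tag{5}$$
$$b_{j'}=b_j+\delta_{d_j},\qquad\tau_{j'}=\eta .$$
The two sums in (5) have disjoint supports, since no variable is subtracted in its own clause. All coefficients in the second sum are at most $t^{-3}$. Indeed, for $l\le2$ we have $E_i\ge95$. For a probe with $j(i)=j$, the restriction on inverting variables gives $E_i=84$ and $P_j=76$.

All these numbers are rationals with polynomially bounded numerators and denominators. A diagonal entry $a/b$ of $D$ is realized by $ab$ measurements with gain $1/b$. This gives a rational $X$ of polynomial size, and we set $y=X\hat u$.

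**State and box.** Define $x_j$ by $\tau_j\gamma_j=t^{-1-x_j}$, which means that $\gamma_j^{-1}=\varepsilon t^{x_j-P_j}$. Let
$$\mathcal B=\{\gamma:\ |x_j|\le2\ \text{ and }\ \eta^2\le\gamma_{j'}^{-1}\le\eta t^3\ \text{ for all }j\in V\}.$$

**Start vectors.** Let $\mathcal V$ consist of all $v$ which have $(3KR)^{-1}\le|v_i|\le3KR$ on light coordinates, and squared norm at least $M/2$ on each anchor block. All sign vectors qualify. There are fewer than $K$ light coordinates, and a Gaussian vector violates the condition at any one of them with probability at most $2/(3KR)$. By Chebyshev's inequality, it violates a block condition with probability at most $8/M$. The total failure probability is below $1/R$.

### 5.2. The Inner Loop

**Lemma 1** *Suppose that $0\le z\le b^TD^{-1}b$ for every potential, and let $s=Bu_*$. Then $t^{-2}/2\le s_j\le3t^{-2}$ for all $j\in V$. Every point within a factor $R$ of $\gamma^+$ lies in $\mathcal B$. Moreover,*
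$$A(\gamma^+)_{d_jd_j}=\eta(1+s_j)/s_{j'},\tag{6}$$
*and if $z_{j'}\lesssim1$, then*
$$s_{j'}^3+t^{-4}\asymp z_{j'}+t^{-4}.\tag{7}$$

*Proof.* The optimality condition for (2) is $D(\hat u-u_*)=\sum\tau\zeta b$, summed over all potentials. Here $|\zeta|\le1$, and $\zeta=s/\sqrt{z+s^2}$ whenever this is defined.

On active coordinates, $D_{ii}\asymp1$, and all $\tau$ are at most $\varepsilon$. Hence $|u_{*,i}-\hat u_i|\lesssim\varepsilon$ there. It follows that $s_j=|\mathcal G_j|t^{-2}+\tilde O(t^{-5})$, which is the first claim.

At coordinate $d_j$, the optimality condition gives
$$s_{j'}=s_j+1-\zeta_{j'}.\tag{8}$$
Therefore $s_{j'}\ge s_j>0$, so that $0<\zeta_{j'}\le1$ and $s_{j'}\le2$. Since $z_j\lesssim1$ and $z_{j'}\lesssim1/\eta$,
$$t^{-2}/2\le\tau_j\gamma_j^+\lesssim1,\qquad\eta^{3/2}\lesssim1/\gamma_{j'}^+\le2\eta t^2 .$$
This proves the claim about $\mathcal B$. Equation (6) follows from (8), because $A(\gamma^+)_{d_jd_j}=\eta(1+\zeta_{j'}/s_{j'})$.

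For (7), abbreviate $s=s_{j'}$, $z=z_{j'}$ and $\zeta=\zeta_{j'}$. From $1-\zeta^2=z/(z+s^2)$ and (8), we obtain
$$\frac{z}{2(z+s^2)}\le s\le s_j+\frac z{s^2}.$$
The upper bound implies $s\le2s_j$ or $s^3\le2z$. The lower bound implies $s\ge1/4$ or $s^3\ge z/4$. Together with $z\lesssim1$, these give (7). ∎

### 5.3. The Spectrum

No potential touches an anchor block. Thus $A$ is the direct sum of these blocks and a matrix $A_L$ on the light coordinates.

**Lemma 2** *Let $\gamma\in\mathcal B$. Then $A_L$ has orthonormal eigenvectors $e_i$ with eigenvalues $\lambda_i$, indexed by the light coordinates, such that for active $i$,*
$$\|e_i-\delta_i\|\lesssim t^{-74},\qquad\lambda_i-\sigma_i\asymp\varepsilon\xi_i,\qquad\xi_i:=t^{x_{j(i)}-E_i}\in[t^{-115},t^{-70}].$$
*The remaining eigenvalues lie in $(0,\theta]$.*

*Proof.* The range of $\xi_i$ follows from $72\le E_i<113$ and $|x_{j(i)}|\le2$.

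Consider $A_{ii}-\sigma_i$ for active $i$. Potential $j(i)$ contributes exactly $\varepsilon\xi_i$. If $j(i)=0$, the same amount is built into $D$. If $i=(g,3)$ and $g$ has owner $j$, then potential $j$ contributes a further
$$\gamma_j^{-1}\le\varepsilon t^{2-P_j}=\varepsilon t^{-2-3S_g}\le\varepsilon\xi_i .$$
Twins at most double these amounts, because $\gamma_{j'}^{-1}\le\gamma_j^{-1}$ on $\mathcal B$. Hence
$$\varepsilon\xi_i\le A_{ii}-\sigma_i\le4\varepsilon\xi_i .$$

Split $A_L=\Delta+Z$ into its diagonal and off-diagonal parts. All inverse parameters are at most $\varepsilon t^{-74}$, so $\|Z\|\lesssim\varepsilon t^{-74}$. Each active entry of $\Delta$ is at least $\varepsilon/2$ away from all other entries. By Weyl's inequality, there is a simple eigenvalue $\lambda_i$ within $\|Z\|$ of $A_{ii}$.

The equation $(\lambda_i-\Delta)e_i=Ze_i$ gives $\|e_i-\delta_i\|\lesssim\|Z\|/\varepsilon$, for a suitable sign of $e_i$. Its $i$-th row, together with $Z_{ii}=0$, gives
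$$|\lambda_i-A_{ii}|\lesssim\|Z\|^2/\varepsilon\lesssim\varepsilon t^{-148},$$
which is negligible against $\varepsilon\xi_i$.

Finally, the principal submatrix on the display coordinates is diagonal, with entries at most $\eta(1+t^3)\le\theta$. By the minimax principle, $A_L$ has $|V|$ eigenvalues at most $\theta$. ∎

### 5.4. The Lanczos Variances

**Lemma 3** *Let $\gamma\in\mathcal B$ have state $x$, and let $v\in\mathcal V$. The Krylov space has dimension $K$, and $z=\rho_K$ satisfies*
$$\sqrt{z_j}+t^{-2}\ \asymp\ \sqrt{z_{j'}}+t^{-2}\ \asymp\ t^{-1-f_j(x)}\qquad(j\in V).$$

*Proof.* For active $i$, define the *amplitude* $\omega_i=\xi_i^{r_i}$. By the choice of exponents,
$$\log_t\omega_i=\begin{cases}3x_{j(i)}+\kappa_i+1-12S_g,&i=(g,1),(g,2),\\4x_{j(i)}-12S_g,&i=(g,3).\end{cases}$$
All amplitudes lie in $[t^{-344},t^{-279}]$. Let the *winner* $a(g)$ be an active coordinate of clause $g$ with the largest amplitude. Then
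$$\omega_{(g,3)}/\omega_{a(g)}=t^{-\max\{0,\,C_g(x)+1\}}.\tag{9}$$

*Coordinates on the Krylov space.* As interpolation nodes $\lambda_a$, take the $K-N$ anchors and the eigenvalues of the $N$ winners. They are at least $\theta$ apart. Cell 0 contains $11+K_0$ nodes, and every other cell contains 11. Let $\ell_a$ be their Lagrange polynomials.

For an anchor, let $\nu_a$ be $\sqrt{\lambda_a}$ times the norm of $v$ on its block, so that $\nu_a^2\ge\theta M/2$. For a winner, let $\nu_a=\sqrt{\lambda_a}\,|e_a^Tv|$. By Lemma 2, $|e_i^Tv|\asymp1$ for active $i$, so winners have $\nu_a\asymp1$. For all light $i$, we have $|e_i^Tv|\lesssim1$.

Parameterize $w=p(A)v$, $\deg p<K$, by $c_a=\nu_ap(\lambda_a)$. The vector $c$ ranges over all of $\mathbb R^K$. For light $i$,
$$e_i^Tw=\sum\nolimits_aG_{ia}c_a,\qquad G_{ia}=(e_i^Tv)\,\ell_a(\lambda_i)/\nu_a .$$
Moreover,
$$\|w\|_A^2=\|c\|^2+\sum_{i\text{ light, not a winner}}\lambda_i(e_i^Tw)^2 .\tag{10}$$
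In particular, $c\mapsto w$ is injective, so the Krylov space has dimension $K$.

*Estimating $G$.* For $\lambda$ in any cell, the product of $|\lambda-\lambda_a|$ over the nodes outside that cell is $\asymp W^{11}$. To see this, replace all points by the left endpoints of their cells, which changes the product by a factor $1+O(KN^2\varepsilon)$. Then apply (4), noting that the at most ten extra factors from cell 0 are each $\asymp1$.

Consequently, in
$$|\ell_a(\lambda_i)|=\frac{\prod_{a'\ne a}|\lambda_i-\lambda_{a'}|}{\prod_{a'\ne a}|\lambda_a-\lambda_{a'}|},$$
the factors which join different cells cancel up to $\asymp1$. This remains true if $\lambda_a$ and $\lambda_i$ lie in different cells, since the one missing factor is $\asymp1$. It suffices to count the factors within cells.

For active $i$, the product of the distances from $\lambda_i$ to the ten anchors of its cell is $\asymp\varepsilon^{10}\omega_i$. Indeed, $r_i$ of them are $\asymp\varepsilon\xi_i$, because $\theta\ll\varepsilon\xi_i$, and the others are $\asymp\varepsilon$. There are four cases.

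1. If $i$ is active and $a$ is the winner of its cell, then $|G_{ia}|\asymp\omega_i/\omega_a\le1$.
2. If $i$ is active and $a$ is the winner of another cell, the numerator has an eleventh factor of size at most $4\varepsilon$. Thus $|G_{ia}|\lesssim\varepsilon\omega_i/\omega_a\le t^{-35}$.
3. If $i$ is a display index and $a$ is a winner, then $\lambda_i$ is within $21\theta$ of at least eleven anchors. Thus $|G_{ia}|\lesssim\theta^{11}\varepsilon^{-10}t^{344}\le t^{-35}$.
4. If $a$ is an anchor, the factors within cells multiply to at most 1 in the numerator and to at least $\theta^{20}$ in the denominator. Thus $|G_{ia}|\lesssim\theta^{-20}(\theta M)^{-1/2}=\theta^{1/2}\le t^{-35}$.

*Reading off the variances.* By these bounds, the light part of $w$ has norm $\lesssim\|c\|$. Lemma 2 lets us return from eigenvectors to coordinates:
$$w_{(g,3)}=m_gc_{a(g)}+\tilde O(t^{-35})\|c\|,\qquad w_{d_j}=\tilde O(t^{-35})\|c\| .$$
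Here $m_g=G_{(g,3),a(g)}$, whose magnitude is $\asymp$ the ratio in (9). Now use (5), in which all other coefficients are at most $t^{-3}$. For both $b=b_j$ and $b=b_{j'}$,
$$b^Tw=\sum\nolimits_{g\in\mathcal G_j}m_gc_{a(g)}+\tilde O(t^{-3})\|c\| .$$

Let $z$ be the variance estimate for this $b$. Since $\|c\|\le\|w\|_A$, equation (1) yields $\sqrt z\lesssim\max_{g\in\mathcal G_j}|m_g|+t^{-3}$. Conversely, for $g\in\mathcal G_j$, take $c$ to be the unit vector at $a(g)$. Then $\|w\|_A\lesssim1$ by (10), and (1) yields $|m_g|\lesssim\sqrt z+t^{-3}$. Therefore
$$\sqrt z+t^{-2}\asymp\max\Big\{t^{-2},\ \max_{g\in\mathcal G_j}t^{-\max\{0,\,C_g(x)+1\}}\Big\}=t^{-1-f_j(x)}.\qquad∎$$

*Proof of Theorem 2.* Lemma 1 applies to the Lanczos variances at every $\gamma\succ0$. Hence $\mathcal B$ contains the range of $F$ and all $R$-consistent points. With $z=0$, the same lemma gives the claims about the MAP initialization. On $\mathcal B$, the Krylov dimension is constant and the inner loop is strongly convex, so $F$ is continuous. Brouwer's theorem provides a fixed point, which completes (a).

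For $\gamma\in\mathcal B$, Lemmas 1 and 3 give
$$\tau_jF_j(\gamma)=\sqrt{z_j+s_j^2}\asymp t^{-1-f_j(x)}.$$
Taking logarithms to base $t$ proves (b).

For (c), let $x^+$ be the state of $F(\gamma)$. By (6), either hypothesis implies that the values $s_{j'}$ from the two inner loops agree within a factor $2R$. By (7) and Lemma 3, the two values of $s_{j'}^3+t^{-4}$ are $\asymp t^{-2-2f_j(x)}$ and $\asymp t^{-2-2f_j(x^+)}$. Thus $\|f(x)-f(x^+)\|_\infty\le1/100$. Together with (b), this shows that $x^+$ is balanced. ∎

Ill-conditioning is needed only for part (c). If we delete the display coordinates and the twins, and add $I$ to $D$, all nodes shift by one and the proofs of (a) and (b) are unchanged. Theorem 4 and the first claim of Theorem 3 therefore also hold for models with $I\preceq A\preceq3I$ throughout $\mathcal B$.

## 6. Discussion

We have shown that the convergence guarantee for PCA variances has no counterpart for Lanczos variances recomputed at each iterate. Concavity fails for all $2\le K<n$, and damping can fail for every $K\ge44$. Unless PPAD has polynomial time algorithms, no efficient method finds even roughly self-consistent points for all models and all $K$.

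An efficient general repair must therefore give up the Lanczos fixed point equation. Proposition 1 suggests a cheap way to do so: retain the previous basis whenever the new one violates (3), at a cost of $K$ additional matrix-vector multiplications. This restores descent. It does not contradict Theorem 4, since the retained basis need not be the Lanczos basis of the current precision matrix.

Our models are artificial. Their spectra are tightly clustered, and the polynomial bounding their size has a very large degree, which we have not tried to reduce. They do not contradict the good behavior observed on images, but they show that a proof of such behavior must use further properties of the model. It remains open whether Theorem 4 holds for a fixed $K$ with a random start vector, and which spectral conditions suffice for convergence.
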